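\documentclass[runningheads,envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{>0}}
\newcommand{\Sbf}{\mathbf{S}}
\newcommand{\Bad}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\AER}{\forall\exists\R}
\newcommand{\ER}{\exists\R}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}
\title{Solvability of posynomial systems\\ for all coefficients is $\AER$-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Solvability of posynomial systems for all coefficients}
\institute{}
\maketitle

\begin{abstract}
We show that it is $\AER$-complete to decide, from its exponents, whether a square posynomial system has a solution for every choice of coefficients. This holds even for pointed systems with at most two terms per posynomial whose tropical counterpart is always solvable. It also settles the complexity of deciding whether a mass-action network has a positive steady state for all rate constants. We further prove that the coefficients for which there is no solution obey a universality theorem, and that it is $\ER$-hard to decide whether they form a set of positive measure.
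\end{abstract}

\section{Introduction}

A \emph{posynomial} is a finite sum of monomials $x^a=x_1^{a_1}\cdots x_n^{a_n}$ with positive coefficients. A \emph{square posynomial system} asks for a vector $x\in\Rp^n$ such that
\begin{equation}\label{eq:classical}
\sum_{a\in S_i}c_{i,a}\,x^a=1\qquad\text{for all } i\in[n]=\{1,\dots,n\}.
\end{equation}
We take the $S_i$ to be nonempty finite subsets of $\mathbb{Z}^n$, and call $\Sbf=(S_1,\dots,S_n)$ the \emph{support} of the system. The support is \emph{pointed} if all the exponents lie in a common open linear halfspace. The \emph{tropical} system with the same support has real coefficients and real unknowns, and reads
\begin{equation}\label{eq:tropical}
\max_{a\in S_i}\,\bigl(c_{i,a}+\langle a,x\rangle\bigr)=0\qquad\text{for all } i\in[n].
\end{equation}

In optimal control and in chemical kinetics, the support describes the structure of a model, while the coefficients are rewards or rates, which vary. One therefore wants existence theorems which depend on the support only. We call a vector $c$ of positive coefficients \emph{bad} if~\eqref{eq:classical} has no solution, and we denote by $\Bad(\Sbf)$ the set of bad vectors. The problem is to recognize the supports for which $\Bad(\Sbf)$ is empty.

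Akian, Allamigeon, Boyet and Gaubert~\cite{AABG} proved that $\Bad(\Sbf)$ is empty when $\Sbf$ is pointed and has a \emph{colorful} vector. This is a vector of the cone generated by the exponents which leaves this cone as soon as one of the sets $S_i$ is removed. They also showed that solving~\eqref{eq:classical} for given coefficients is NP-hard. Other sufficient conditions for the existence of a positive solution are known for sparse polynomial systems~\cite{BDG,Wang} and for reaction networks~\cite{Boros}.

Several neighboring questions have complete polyhedral answers. This is so for the injectivity~\cite{MFRCSD} and the bijectivity~\cite{MHR} of generalized polynomial maps for all coefficients. The closest result is due to Hong and Sturm~\cite{HS}, who treat strict \emph{inequalities} with prescribed signs of coefficients. They show that solvability for all coefficients amounts to a Boolean combination of linear conditions given by the exponents, so that this problem is in NP. One may then hope that the case of equations is governed by Newton polytopes too, for instance through the tropical system~\eqref{eq:tropical}.

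We show that the case of equations is as hard as its logical form allows. Recall that $\AER$ is the class of problems which reduce in polynomial time to the truth of sentences $\forall x\,\exists y\;\varphi(x,y)$, where $x,y$ are real vectors and $\varphi$ is a Boolean combination of polynomial inequalities with integer coefficients. The class $\ER$ is defined in the same way, without the universal block. Our main result is that deciding whether $\Bad(\Sbf)$ is empty is $\AER$-complete (Theorem~\ref{thm:main}). Hence, unless $\AER$ is contained in the polynomial hierarchy, these supports have no characterization which can be checked within that hierarchy. This excludes any criterion made of a fixed number of quantifiers over faces, bases or sign vectors, followed by linear programs.

Known complete problems at this level include the surjectivity of maps given by algebraic circuits and the comparison of Hausdorff distances~\cite{BC,JKM,SS}. In these problems, an instance may contain constants and may use a parameter several times. A support can do neither, since every coefficient is quantified and occurs once. Moreover, a square system has no spare unknown to serve as an existential variable. We get around these obstacles with a square system whose bad coefficients make prescribed monomials constant on the solution set of another system (Sections~\ref{sec:diagrams} and~\ref{sec:forcing}). This forces exact polynomial identities, from which we recover arithmetic (Section~\ref{sec:main}). Section~\ref{sec:bad} studies the set $\Bad(\Sbf)$ itself. It can be nonempty without containing a rational point, and it can have interior points although the tropical system is always solvable.

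\section{Tropical systems and diagrams}\label{sec:diagrams}

The usual comparison between a sum and its largest term shows that tropical solvability is a necessary condition.

\begin{lemma}\label{lem:trop}
If the tropical system~\eqref{eq:tropical} has no solution for some coefficients, then $\{\log c\colon c\in\Bad(\Sbf)\}$ contains arbitrarily large cubes.
\end{lemma}
\begin{proof}
Let $K$ be the set of coefficients for which~\eqref{eq:tropical} is solvable. By selecting a maximizing exponent in each equation and eliminating $x$, we write $K$ as a finite union of polyhedral cones. If its complement is nonempty, it is thus an open cone, and it contains arbitrarily large cubes. Now suppose that $x$ solves~\eqref{eq:classical} for the coefficients $c$. The largest term of the $i$-th equation lies in $[1/|S_i|,1]$. So $\log c$ is within $\max_i\log|S_i|$ of $K$ in the sup-norm, and the claim follows.
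\qed
\end{proof}

Our constructions are easier to describe when posynomials can be nested.

\begin{definition}\upshape
A \emph{diagram} consists of positive unknowns, a sequence of gates, and equations. An \emph{expression} is a monomial, with integer exponents, in the unknowns and the gates.
\begin{itemize}
\item A \emph{gate} $[E_1+\dots+E_k]$ is the function $c_1E_1+\dots+c_kE_k$. Here the $E_j$ are distinct expressions which involve only earlier gates, and the $c_j$ are positive coefficients which belong to this gate alone.
\item An \emph{equation} $E\doteq E'$ between two expressions means $E=\gamma E'$, where $\gamma$ is a positive coefficient which belongs to this equation alone.
\end{itemize}
The diagram is \emph{square} if it has as many equations as unknowns.
\end{definition}

Each pair of brackets creates a new gate, and a gate which has been given a name can be used several times. If $Q$ is a Laurent polynomial, $[Q]$ is the gate whose terms are the monomials of $Q$.

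A square diagram is a square posynomial system with the same coefficients. Indeed, each gate gives an unknown $z$ and the equation $\sum_jc_jE_jz^{-1}=1$, while $E\doteq E'$ gives $\gamma E'E^{-1}=1$. So we may speak of the bad set $\Bad(\D)$ of a square diagram $\D$. Bad sets are semialgebraic, hence they have measure zero if and only if their interior is empty.

\begin{lemma}\label{lem:normal}
Let $\D$ be a square diagram with exponents written in unary. One can construct in polynomial time a pointed support $\Sbf$ with $|S_i|\leq2$ and $S_i\subset\{-1,0,1\}^n$ for all $i$, such that $\Bad(\Sbf)$ is empty (resp.\ has measure zero) if and only if $\Bad(\D)$ is empty (resp.\ has measure zero).
\end{lemma}
\begin{proof}
As long as there is a gate with $k\geq3$ terms, replace it by $[[E_1+\dots+E_{k-1}]+E_k]$. Next, in each term of a gate and in each quotient $E'/E$, replace every factor $z^{\pm e}$ with $e\geq2$ by a product of $e$ new factors $[z]^{\pm1}$. Finally, multiply all the posynomials of the resulting system by a new unknown $w$, and add the equation $cw=1$. The support is now pointed, since $w$ has exponent $1$ in every term.

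At each step, the new system is equivalent to the old one, and the old coefficients are given by a surjective monomial map of the new ones. The new bad set is the preimage of the old one by this map, which is a linear surjection in logarithmic coordinates.
\qed
\end{proof}

\section{Bad coefficients can force expressions to be constant}\label{sec:forcing}

Let $\Gamma_k$ be the diagram with $k+1$ unknowns $p_1,\dots,p_k,v$ and the $k$ equations
\[
[p_l+p_l^{-1}]\doteq v\qquad(l\in[k]).
\]
Fix its coefficients and set $t=\log v$. There are reals $\alpha_l,\beta_l$ such that the $l$-th equation reads $\cosh(\log p_l-\alpha_l)=e^{t-\beta_l}$. The solution set is therefore the union of $2^k$ \emph{branches}, indexed by $\sigma\in\{\pm1\}^k$:
\[
\log p_l=\alpha_l+\sigma_l\,r_l(t),\qquad r_l(t)=\arcosh e^{t-\beta_l},\qquad t\geq\beta=\max_l\beta_l .
\]
We say that $l$ is a \emph{turning index} if $\beta_l=\beta$. Two facts follow from these formulas.
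\begin{itemize}
\item[(A)] As $v\to\infty$ on the branch $\sigma$, the ratio $p_l^{\sigma_l}/v$ has a positive limit which depends only on $l$ and $\sigma_l$. Consequently, $p_l^{-\sigma_l}/v=O(v^{-2})$.
\item[(B)] Branches whose signs differ only at turning indices start from the same point. In particular, their union is connected.
\end{itemize}

\begin{lemma}\label{lem:omit}
Consider on $\Gamma_2$ the expression
\[
E=\frac{[1+p_1p_2v^{-1}]}{[1+(p_1p_2v)^{-1}]},
\]
and let $e_0$ be the ratio of the coefficients of its two constant terms. For all coefficients, $E$ takes every value of $\Rp\setminus\{e_0\}$ on the solution set. For some rational coefficients, $e_0=1$ and $E$ does not take this value.
\end{lemma}
\begin{proof}
By (A), $E$ tends to $\infty$ on the branch $(1,1)$, to $0$ on the branch $(-1,-1)$, and to $e_0$ on the two other branches. By (B), each of the first two branches is connected to one of the last two. The intermediate value theorem gives the first claim.

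For the second one, take $p_1+p_1^{-1}=v$ and $p_2+p_2^{-1}=2v$, and set all the coefficients in $E$ to $1$. Then $E=1$ implies $p_1p_2=1$, hence $v=2v$, which is impossible.
\qed
\end{proof}

We also need a square system in which a given monomial is never determined by the equations. The \emph{switch} is the square diagram obtained by adding the equation $v^2p_1\cdots p_9\doteq1$ to $\Gamma_9$. Its \emph{output} is $s=p_1p_2p_3$.

\begin{lemma}\label{lem:switch}
For all coefficients, the solution set of the switch is compact, and the output takes at least two values on it.
\end{lemma}
\begin{proof}
On the branch $\sigma$, the additional equation reads
\[
g_\sigma(t):=2t+\sum_{l=1}^9\sigma_lr_l(t)=\omega,
\]
for a real $\omega$ which does not depend on $\sigma$. We have $g_\sigma(t)=(2+\sum_l\sigma_l)\,t+O(1)$. This slope is odd, hence nonzero, and compactness follows. It remains to find two solutions with different values of $\xi=\sigma_1r_1+\sigma_2r_2+\sigma_3r_3$, which is $\log s$ up to a constant.

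Let $T$ be the set of turning indices, and let $k\in T$. Note that $r_k\leq r_l$ for all $l$. Given a three-element set $J\subset[9]\setminus\{k\}$, consider the two branches with sign $+1$ on $J$ and sign $-1$ outside $J\cup\{k\}$. Their slopes are $-1$ and $1$. By (B), one of them contains a solution, which we call a \emph{$J$-solution}.

Suppose first that one of the indices $1,2,3$ is not in $T$, say $3$. Then $r_3>0$ on all branches. If $J\supset\{1,2,3\}\setminus\{k\}$, a $J$-solution has $\xi\geq r_3>0$. If $J$ is disjoint from $\{1,2,3\}$, it has $\xi\leq-r_3<0$.

Suppose now that $\{1,2,3\}\subset T$. Take $k=1$, and let $r$ be the common function $r_l$ for $l\in T$. A $\{2,3,4\}$-solution has $\xi\geq0$. Let $m=9-|T|\leq6$, and choose $J\subset\{4,\dots,9\}$ with $\min(m,3)$ elements outside $T$. A $J$-solution has $\xi\leq-r(t)$, so we are done unless it has $t=\beta$, and thus $\xi=0$.

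In this last case, keep the signs of this solution outside $T$. Their sum is $W=\min(m,6-m)$. Choose new signs on $T$, with sum $W'=-1$ if $m$ is even and $W'=-2$ if $m$ is odd. The resulting branch $\sigma$ satisfies $g_\sigma(\beta)=\omega$ by (B). As $t$ decreases to $\beta$, we have $r(t)\sim\sqrt{2(t-\beta)}$ and
\[
g_\sigma(t)-\omega=W'r(t)+O(t-\beta)<0 .
\]
On the other hand, the slope $2+W+W'$ is positive. So this branch contains a solution with $t>\beta$. There, $\xi$ is an odd multiple of $r(t)>0$, and $\xi\neq0$.
\qed
\end{proof}

\begin{corollary}\label{cor:spread}
Let $s_1,\dots,s_D$ be the outputs of $D$ disjoint switches. For all coefficients, the gate $[1+s_1\cdots s_D]$ takes at least $D+1$ values. For suitable coefficients, all its values lie in a prescribed nonempty open interval of $\Rp$.
\end{corollary}
\begin{proof}
Move the switches one at a time from a smaller output to a larger one. This gives $D+1$ increasing values. For the second claim, recall that $s_1\cdots s_D$ is bounded. Take the first coefficient of the gate in the interval, and the second one small enough.
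\qed
\end{proof}

We call this gate, together with its switches, a \emph{$D$-spread}. We can now state the main tool of the paper. Let $\D$ be a square diagram in which some expressions $T_1,\dots,T_K$, called \emph{tests}, have been selected. A coefficient vector of $\D$ \emph{passes the tests} if every $T_k$ is constant on the solution set of $\D$.

\begin{proposition}\label{prop:force}
Suppose that $\Bad(\D)$ is empty. One can extend $\D$ in polynomial time to a square diagram $\D'$ such that:
\begin{itemize}
\item[(i)] the projection of $\Bad(\D')$ on the coefficients of $\D$ is the set of vectors which pass the tests;
\item[(ii)] the set $\Bad(\D')$ has measure zero;
\item[(iii)] if a vector passes the tests, and if its entries and the values of the tests lie in a subfield of $\R$, then it extends to a point of $\Bad(\D')$ over that subfield.
\end{itemize}
\end{proposition}
\begin{proof}
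Add to $\D$ new switches with outputs $s_1,\dots,s_K$, a copy of $\Gamma_2$ with the expression $E$ of Lemma~\ref{lem:omit}, and the equation
\[
E\doteq H,\qquad\text{where}\quad H=\prod_{k=1}^K\frac{[T_k+s_k]}{[1+s_k]} .
\]
The result is square. Without its last equation, its solution set is the product of the solution sets of $\D$, of the new switches and of $\Gamma_2$. All these sets are nonempty.

Take a bad vector of $\D'$, and let $\gamma$ be the coefficient of the last equation. By Lemma~\ref{lem:omit}, we have $\gamma H=e_0$ on the whole product. Thus $\gamma$ is determined by the other coefficients, which proves (ii). Now fix a solution of $\D$ and let only the $k$-th switch vary. The $k$-th factor of $H$ has the form $(aT_k+bs_k)/(a'+b's_k)$, and it takes the same value for two values of $s_k$. This forces $T_k=a'b/(ab')$, a number which does not depend on the solution of $\D$. So the tests are passed.

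Conversely, suppose that each $T_k$ has a constant value $t_k$. Let the $k$-th factor of $H$ be $(T_k/t_k+s_k)/(1+s_k)$, so that $H=1$. Take $\gamma=1$, any rational coefficients for the new switches, and the rational coefficients of Lemma~\ref{lem:omit}. The last equation then has no solution. This completes the proof of (i), and gives (iii).
\qed
\end{proof}

\section{Solvability for all coefficients is $\AER$-complete}\label{sec:main}

Schaefer and \v{S}tefankovi\v{c}~\cite{SS} proved that the levels of the theory of the reals do not change when the quantifiers are bounded and the conditions are closed. We use the following case of their results: it is $\AER$-complete to decide sentences
\begin{equation}\label{eq:sentence}
\forall x\in[0,1]^k\;\;\exists y\in[0,1]^l\colon\quad f(x,y)=0,
\end{equation}
where $f$ is a polynomial with integer coefficients whose degree is bounded by an absolute constant.

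We first move this problem to the positive orthant. Given a Laurent polynomial $F$, we write $F=F^+-F^-$, where $F^+$ and $F^-$ have positive coefficients and no common monomial.

\begin{lemma}\label{lem:poly}
From~\eqref{eq:sentence}, one can construct in polynomial time a Laurent polynomial $F$ in $X=(X_1,\dots,X_k)$ and $Y=(Y_0,\dots,Y_m)$, with integer coefficients and bounded exponents, and an integer $d\geq1$, such that:
\begin{itemize}
\item[(i)] $F^+$ contains a constant term and the monomials $Y_i^{2d}$ and $Y_i^{-2d}$ for all $i$, while every monomial $X^aY^b$ of $F^-$ satisfies $\|b\|_1<2d$;
\item[(ii)] the set $\Omega$ of all $X\in\Rp^k$ such that $F(X,\cdot)$ has no zero in $\Rp^{m+1}$ is open, and it is empty if and only if~\eqref{eq:sentence} is true.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m=k+2l$, and write $(Y_1-1,\dots,Y_m-1)=(x,y,y')$. Consider the polynomials
\begin{equation}\label{eq:list}
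f(x,y),\qquad x_j(1+X_j)-X_j\quad(j\in[k]),\qquad y_j^2+(y_j')^2-y_j\quad(j\in[l]).
\end{equation}
Let $d$ be one more than the largest of their degrees, and set
\[
q=\sum_{i=0}^m\bigl(Y_i^d+Y_i^{-d}\bigr)-(m+1)2^{d+1}.
\]
Let $F$ be the sum of the squares of $q$ and of the polynomials~\eqref{eq:list}. The only monomials with a negative coefficient in $q^2$ are the $Y_i^{\pm d}$. The other squares have degree less than $2d$ and a nonnegative constant term. This gives (i).

Fix $X\in\Rp^k$. The polynomials~\eqref{eq:list} have a common real zero if and only if $f(x,\cdot)$ vanishes somewhere on $[0,1]^l$, where $x_j=X_j/(1+X_j)$. Such a zero has $Y_1,\dots,Y_m\in[1/2,2]$, so the equation $q=0$ can then be solved for $Y_0>0$. Hence $\Omega$ corresponds to the counterexamples to~\eqref{eq:sentence} which lie in $(0,1)^k$. As $y$ ranges over a compact set, the counterexamples form a relatively open subset of $[0,1]^k$. This gives (ii).
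\qed
\end{proof}

The next lemma recovers numerical constants from tests, up to a rescaling of the variables. Its role is that of the von Staudt constructions in Mn\"ev's theorem~\cite{Mnev}. We write $\theta z$ for the entrywise product of two vectors.

\begin{lemma}\label{lem:rigid}
Let $R=\sum_ar_az^a$ be a Laurent polynomial in $z=(z_1,\dots,z_N)$ with positive integer coefficients and a constant term. Suppose that its exponents lie in $[-\Delta,\Delta]^N$, where $\Delta\geq1$. In time polynomial in $\Delta$ and in the size of $R$, one can construct gates over $z$, including a gate $G=[R]$, and tests, such that:
\begin{itemize}
\item[(i)] for some coefficients, $G=R$ and all the tests are constant on $\Rp^N$;
\item[(ii)] if the tests are constant on a product $Z_1\times\dots\times Z_N\subset\Rp^N$ with $|Z_j|>4\Delta$ for all $j$, then $G(z)=\lambda R(\theta z)$ identically, for some $\lambda>0$ and $\theta\in\Rp^N$.
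\end{itemize}
\end{lemma}
\begin{proof}
Each test below is a quotient of two Laurent polynomials in $z$ with exponents in $[-2\Delta,2\Delta]^N$. If it is constant on a product as in (ii), these two polynomials are therefore proportional.

Start with one gate $[1+z_j]$ for each $j$, and define $\theta_j$ by requiring that this gate be proportional to $1+\theta_jz_j$. Say that an expression \emph{represents} a Laurent polynomial $Q$ if it is proportional to $Q(\theta z)$ whenever the tests introduced so far are constant. Every monomial represents itself, and a product of representatives represents the product.

We can also extract a binomial. Suppose that $E$ represents $\sum_{b\in B}q_bz^b$, where the $q_b$ are positive and $B$ contains $0$ and $a\neq0$. Introduce the gate $U=[1+z^a]$ and the test
\begin{equation}\label{eq:test}
\Bigl[U+\sum_{b\in B\setminus\{0,a\}}z^b\Bigr]\Big/E .
\end{equation}
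Comparing the coefficients of $1$ and $z^a$ shows that $U$ represents $q_0+q_az^a$.

Let $a\neq0$ be an exponent of $R$. We represent $r_0+r_az^a$ in three steps.
\begin{enumerate}
\item We have representatives of $1+z_j$ and of $1+z_j^{-1}=z_j^{-1}(1+z_j)$. If $b$ and $b\pm e_j$ are nonzero, we can extract $1+z^{b\pm e_j}$ from $(1+z^b)(1+z_j^{\pm1})$. Following a shortest lattice path from $0$ to $a$, we obtain $1+z^a$.
\item From $(1+uz^a)(1+u'z^a)$, we can extract $1+(u+u')z^a$. So we can multiply $u$ by a positive integer $r$ with $O(1+\log r)$ extractions. This gives $1+r_az^a$.
\item Multiplying by $z^{-a}$, we represent $1+r_a^{-1}z^{-a}$. As in the previous step, we deduce $1+r_0r_a^{-1}z^{-a}$. Multiplying by $z^a$, we get a representative $U_a$ of $r_0+r_az^a$.
\end{enumerate}
Finally, for each such $a$, add the test~\eqref{eq:test} with $U=U_a$, $E=G$, and $B$ the set of exponents of $R$. It forces the ratio of the coefficients of $z^a$ and $1$ in $G$ to be $r_a\theta^a/r_0$. This proves (ii).

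For (i), take $\theta=(1,\dots,1)$ and $G=R$, and let each gate $U$ be equal to the binomial it represents. The coefficients of the outer gate of each test~\eqref{eq:test} can then be chosen to make this test equal to $1$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
Deciding whether a square posynomial system with a given support has a solution for all positive coefficients is $\AER$-complete. The problem remains $\AER$-hard for the supports which have all the following properties:
\begin{itemize}
\item the support is pointed, $|S_i|\leq2$ and $S_i\subset\{-1,0,1\}^n$ for all $i$;
\item the system~\eqref{eq:classical} is solvable for almost all coefficients;
\item the tropical system~\eqref{eq:tropical} is solvable for all coefficients.
\end{itemize}
\end{theorem}
\begin{proof}
The property is a sentence of the form $\forall c\,\exists x$. Exponents written in binary are handled by repeated squaring, with further existential variables. So the problem is in $\AER$.

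Given a sentence~\eqref{eq:sentence}, we construct a square diagram $\D$ with tests, such that $\Bad(\D)$ is empty, and such that some coefficients pass the tests if and only if the sentence is false. The theorem then follows from Proposition~\ref{prop:force} and Lemmas~\ref{lem:normal} and~\ref{lem:trop}.

\smallskip\noindent\emph{The construction.}
Let $F$ be given by Lemma~\ref{lem:poly}, let $R=F^++F^-$, and let $\Delta$ be the largest absolute value of an exponent of a variable in $R$. Let $X_1,\dots,X_k$ and $\eta_0,\dots,\eta_m$ be disjoint $4\Delta$-spreads. For $0\leq i\leq m$, introduce an unknown $Y_i$, two gates and an equation:
\begin{equation}\label{eq:solver}
A_i=[Y_iF^++\eta_iF^-],\qquad B_i=[\eta_iF^++Y_iF^-],\qquad A_i\doteq B_i .
\end{equation}
Here $F^\pm$ are evaluated at $z=(X,Y)$. We denote by $\gamma_i$ the coefficient of this equation. Add the gates and the tests of Lemma~\ref{lem:rigid} for $R(z)$, as well as the tests
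\[
Y_i/\eta_i\qquad\text{and}\qquad A_i/(Y_iG)\qquad(0\leq i\leq m).
\]
This diagram is square, and it is constructed in polynomial time.

\smallskip\noindent\emph{There is always a solution.}
Fix arbitrary coefficients, and arbitrary positive values of $X$ and $\eta$. Consider the cube $\|\log Y\|_\infty\leq\rho$, for large $\rho$. On its boundary, Lemma~\ref{lem:poly}(i) gives $F^+\geq e^{2d\rho}$ and $F^-=O(e^{(2d-1)\rho})$. Thus $u=F^-/F^+$ is $O(e^{-\rho})$ there. Up to a factor which is bounded above and below by positive constants, the ratio $A_i/(\gamma_iB_i)$ equals
\[
\frac{Y_i+u}{1+Y_iu}.
\]
It has order $e^{\rho}$ on the facet $\log Y_i=\rho$, and order $e^{-\rho}$ on the opposite facet. By the Poincar\'e--Miranda theorem, the functions $\log(A_i/(\gamma_iB_i))$ have a common zero in the cube. Hence every value of the spreads $(X,\eta)$ occurs in a solution of $\D$. In particular, $\Bad(\D)$ is empty.

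\smallskip\noindent\emph{If the sentence is false, the tests can be passed.}
The set $\Omega$ is open and nonempty. By Corollary~\ref{cor:spread}, we can choose coefficients for which all the values of $X$ lie in $\Omega$. Let $A_i$ and $B_i$ be equal to the polynomials written in their brackets, let $\gamma_i=1$, and use the coefficients of Lemma~\ref{lem:rigid}(i). The equations~\eqref{eq:solver} become
\[
(Y_i-\eta_i)\,F(X,Y)=0\qquad(0\leq i\leq m).
\]
As $X\in\Omega$, they imply $Y=\eta$, and then $A_i=Y_iG$. So all the tests are constant.

\smallskip\noindent\emph{If the tests are passed, the sentence is false.}
There are constants $\kappa_i>0$ such that $Y_i=\kappa_i\eta_i$ on the solution set. Every value of $(X,\eta)$ occurs in a solution. So the values of $z=(X,Y)$ form a product set whose factors have more than $4\Delta$ elements. By Lemma~\ref{lem:rigid}(ii), the gate $G$ is proportional to $R(\theta z)$ for some $\theta$. The remaining tests give constants $\lambda_i>0$ such that
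\[
A_i/Y_i=\gamma_iB_i/Y_i=\lambda_i\bigl(F^+(\theta z)+F^-(\theta z)\bigr)
\]
on the solution set. After the substitution $\eta_i=Y_i/\kappa_i$, the three members are Laurent polynomials in $z$ with exponents between $-\Delta$ and $\Delta$. They agree on the product set, so they are equal. Since $F^+$ and $F^-$ have no common monomial, the substitution merges no terms of $A_i$ or of $B_i$. We can thus read off all the coefficients of these gates:
\begin{align*}
A_i&=\lambda_i\bigl(Y_iF^+(\theta z)+\kappa_i\eta_iF^-(\theta z)\bigr),\\
\gamma_iB_i&=\lambda_i\bigl(\kappa_i\eta_iF^+(\theta z)+Y_iF^-(\theta z)\bigr).
\end{align*}
These are identities in $X$, $Y$ and $\eta$. The equations~\eqref{eq:solver} therefore read
\[
(Y_i-\kappa_i\eta_i)\,F(\theta z)=0\qquad(0\leq i\leq m).
\]
Suppose that the sentence is true, and fix a value of the spreads $X$. Since $\Omega$ is empty, there is a positive $Y$ such that $F(\theta z)=0$. This same $Y$ solves~\eqref{eq:solver} for every value of $\eta$. As $\eta_0$ takes several values, the test $Y_0/\eta_0$ is not constant, which is a contradiction.
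\qed
\end{proof}

After clearing denominators, Theorem~\ref{thm:main} is a statement about square systems of binomials and trinomials with prescribed signs. It also applies to chemical kinetics. A \emph{reaction network} on $n$ species is a finite set of reactions $u\to u'$, where $u,u'\in\mathbb{N}^n$. Given positive rate constants, its \emph{mass-action} dynamics is
\[
\dot x=\sum_{u\to u'}\kappa_{u\to u'}\,x^u\,(u'-u).
\]
Boros~\cite{Boros} proved that weakly reversible networks have positive steady states for all rate constants. The following corollary concerns the recognition of all the networks with this property.

\begin{corollary}
Deciding whether a mass-action network has a positive steady state for all positive rate constants is $\AER$-complete, even if the vectors $u'-u$ span $\R^n$.
\end{corollary}
\begin{proof}
Membership is proved as above. Take a support with exponents in $\{-1,0,1\}^n$, and let $b=(2,\dots,2)$. For each $i$, introduce the reaction $b\to b+e_i$ and the reactions $b+a\to b+a-e_i$ for $a\in S_i$. These reactions are distinct. Denoting their rates by $\kappa_i$ and $\kappa_{i,a}$, we get
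\[
\dot x_i=x^b\Bigl(\kappa_i-\sum_{a\in S_i}\kappa_{i,a}x^a\Bigr).
\]
The positive steady states are the solutions of~\eqref{eq:classical} with $c_{i,a}=\kappa_{i,a}/\kappa_i$.
\qed
\end{proof}

\section{Properties of the set of bad coefficients}\label{sec:bad}

Bad sets satisfy a universality property in the spirit of~\cite{Mnev}. Let $V\subset\Rp^k$ be defined by equations of the form $r_a+r_b=r_c$ or $r_ar_b=r_c$, where $0\leq a,b,c\leq k$ and $r_0=1$. Any system of polynomial equations with integer coefficients can be put in this form, by writing each unknown as a difference of two positive ones and naming the intermediate results.

\begin{theorem}\label{thm:univ}
From the equations of $V$, one can construct in polynomial time a support $\Sbf$ and a monomial map which, for every subfield $\mathbb{K}$ of $\R$, sends the points of $\Bad(\Sbf)$ over $\mathbb{K}$ onto the points of $V$ over $\mathbb{K}$.
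\end{theorem}
\begin{proof}
Let $z$ be a $2$-spread, and introduce gates $U_a=[1+z]$ for $0\leq a\leq k$. The gate $U_a$ is proportional to $1+\rho_az$, where $\rho_a$ is the ratio of its two coefficients. Our monomial map is given by $r_a=\rho_a/\rho_0$.

For an equation $r_a+r_b=r_c$, add the test $U_aU_b/[U_c+z^2]$. For an equation $r_ar_b=r_c$, add a gate $W=[1+z^2]$ and the two tests $U_aU_b/[W+z]$ and $U_cU_0/[W+z]$. Since $z$ takes at least three values, such a test is constant only if its numerator and denominator are proportional polynomials in $z$. This gives $\rho_a+\rho_b=\rho_c$ in the first case, and $\rho_a\rho_b=\rho_c\rho_0$ in the second one. So the coefficients which pass the tests are mapped into $V$.

Conversely, let $r$ be a point of $V$ over $\mathbb{K}$. Take rational coefficients for the spread, $U_a=1+r_az$, and $W=1+r_cz^2$ for each product equation. The remaining coefficients can be chosen in $\mathbb{K}$ so that every test equals $1$. We conclude by Proposition~\ref{prop:force}.
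\qed
\end{proof}

The equations $r_0+r_0=r_1$ and $r_2r_2=r_1$ thus give a system which is solvable for all rational coefficients, but not for all real ones. More generally, deciding whether $\Bad(\Sbf)$ has a rational point is at least as hard as Hilbert's tenth problem over $\mathbb{Q}$.

The bad sets constructed so far have measure zero. We next show that neglecting such sets does not bring the problem back to the tropical one. Let $M$ be a matrix with entries $\pm1$, whose rows and columns are indexed by $\{\pm1\}^k$, where $k\geq1$. We use the diagram $\Gamma_{2k+4}$, with indices $l$ starting from $0$, and we write the signs of a branch as
\[
\sigma=(\sigma_0,\tau,i,j),\qquad \tau\in\{\pm1\}^3,\quad i,j\in\{\pm1\}^k .
\]
Let $a_i$ (resp.\ $b_j$) be the product of the factors $p_l^{\sigma_l}/v$ over the $k$ indices which carry $i$ (resp.\ $j$), and let
\[
m_\sigma=v\prod_{l=0}^{2k+3}\bigl(p_l^{\sigma_l}/v\bigr).
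\]
By (A), as $v\to\infty$ on the branch $\sigma$, the monomial $a_i$ has a positive limit which depends only on $i$, and the other $a_{i'}$ tend to $0$. The same holds for the $b_j$. Moreover, $m_\sigma$ tends to $\infty$ and the other $m_{\sigma'}$ tend to $0$.

A \emph{row gate} is a gate $[\sum_ia_i]$, and a \emph{column gate} is a gate $[\sum_jb_j]$. The limit of a row gate depends only on $i$, and these limits can be given arbitrary positive values by the choice of its coefficients. Column gates behave in the same way. Let $h$ be an expression built from row and column gates, possibly through further gates. It has a positive limit $h_{ij}$ on the branch $(\sigma_0,\tau,i,j)$.

Let $\mu(\sigma)$ be the majority sign of $\tau$. We call $\sigma$ \emph{neutral} if $\tau_1=\tau_2=\tau_3=M_{ij}$ and the product of all the entries of $\sigma$ is $1$. Let $\Sigma^\pm$ be the set of non-neutral $\sigma$ with $\mu(\sigma)=\pm1$. We obtain a square diagram $\D(M,h)$ by adding the equation
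\[
hg\doteq1,\qquad\text{where}\quad g=\frac{\bigl[1+\sum_{\sigma\in\Sigma^+}m_\sigma\bigr]}{\bigl[1+\sum_{\sigma\in\Sigma^-}m_\sigma\bigr]} .
\]
We denote by $\gamma$ the coefficient of this equation, and by $g_0$ the ratio of the coefficients of the two constant terms of $g$.

\begin{lemma}\label{lem:sign}
Every bad vector of $\D(M,h)$ satisfies
\begin{equation}\label{eq:sign}
M_{ij}\,(g_0h_{ij}-\gamma)\geq0\qquad\text{for all } i,j .
\end{equation}
Conversely, if some coefficients give $M_{ij}(h_{ij}-1)>0$ for all $i,j$, then the bad set has nonempty interior.
\end{lemma}
\begin{proof}
Given $i$ and $j$, a suitable choice of $\sigma_0$ gives a neutral branch $\sigma=(\sigma_0,\tau,i,j)$. On this branch, $hg$ tends to $g_0h_{ij}$. Change the sign of one turning index. The new branch is not neutral, and its majority sign is still $M_{ij}$. On it, $hg$ tends to $\infty$ if $M_{ij}=1$, and to $0$ otherwise. By (B), $hg$ takes all the values strictly between the two limits. If it avoids $\gamma$, then~\eqref{eq:sign} holds.

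For the converse, let $v_0$ be large. Take the equations $p_0+p_0^{-1}=2v/v_0$ and $p_l+p_l^{-1}=v$ for $l\neq0$. Choose the coefficients in $h$, independently of $v_0$, so that $M_{ij}(h_{ij}-1)>0$. In $g$, give the coefficient $1$ to the constant terms and the coefficient $v_0$ to the others. Let $\gamma=1$. Now multiply all these coefficients by arbitrary factors in $[e^{-\delta},e^{\delta}]$, where $\delta$ is small. On a branch $\sigma$, we have $v\geq v_0/2$ and
\begin{gather*}
p_l^{\sigma_l}/v=1+O(\delta+v^{-2}),\qquad p_l^{-\sigma_l}/v=O(v^{-2})\qquad(l\neq0),\\
v_0\,p_0^{\sigma_0}/v\geq1/2,\qquad v_0\,p_0^{\pm1}/v\leq3 .
\end{gather*}
The implied constants do not depend on $v_0$, on $\delta$, or on the point of the branch. It follows that $h=h_{ij}+O(\delta+v_0^{-2})$ on the whole branch.

Suppose that $\mu(\sigma)=1$. Every element of $\Sigma^-$ differs from $\sigma$ at an index $l\neq0$, so the denominator of $g$ is $1+O(\delta+v_0^{-1})$. If $\sigma$ is neutral, then $h_{ij}>1$, and the numerator of $g$ is at least $e^{-\delta}$. Otherwise, the term $m_\sigma$ makes this numerator at least a positive constant times $v_0$. In both cases, $hg>\gamma$ on the whole branch, provided that $v_0$ is large enough and $\delta$ is small enough. Symmetrically, $hg<\gamma$ when $\mu(\sigma)=-1$. So all the perturbed coefficient vectors are bad.
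\qed
\end{proof}

\begin{proposition}
There is a support for which the tropical system is solvable for all coefficients, whereas the classical system has no solution on a nonempty open set of coefficients.
\end{proposition}
\begin{proof}
Take $k=1$, and number the rows and columns $1,2$. Let $M_{11}=1$, and let the three other entries be $-1$. Let $h=[A+B]$, where $A$ is a row gate and $B$ is a column gate. Then $h_{ij}=u_i+w_j$, with arbitrary positive vectors $u$ and $w$. The choice $u=w=(3/5,1/5)$ and Lemma~\ref{lem:sign} show that the bad set has nonempty interior.

On the other hand, we always have $h_{11}\leq h_{12}+h_{21}$. So~\eqref{eq:sign} implies $g_0h_{11}/2\leq\gamma\leq g_0h_{11}$. Once the other coefficients are fixed, the bad values of $\log\gamma$ lie in an interval of length $\log2$. By Lemma~\ref{lem:trop}, the tropical system is always solvable.
\qed
\end{proof}

The matrix $M$ has \emph{sign rank} at most $3$ if there are vectors $u_i,w_j\in\R^3$ such that $M_{ij}\langle u_i,w_j\rangle>0$ for all $i,j$. Deciding this is $\ER$-complete, by a reduction from the stretchability of pseudoline arrangements~\cite{BFGJK,BK} and Mn\"ev's theorem~\cite{Mnev}.

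\begin{theorem}\label{thm:generic}
Deciding whether $\Bad(\Sbf)$ has positive measure is $\ER$-hard, even for pointed supports with $|S_i|\leq2$ and $S_i\subset\{-1,0,1\}^n$ for all $i$.
\end{theorem}
\begin{proof}
Let $M$ be a sign matrix. Repeating rows or columns, or negating rows, does not change its sign rank. So we may assume that $M$ has size $2^k\times2^k$ and that its first column is positive. Take row gates $A_1,A_2,A_3$, column gates $B_1,B_2,B_3,C_1,C_2,C_3$, and
\[
h=\frac{[A_1B_1+A_2B_2+A_3B_3]}{[A_1C_1+A_2C_2+A_3C_3]} .
\]
The size of $\D(M,h)$ is polynomial in that of $M$. The possible limits are exactly
\[
h_{ij}=\langle u_i,w_j^+\rangle/\langle u_i,w_j^-\rangle,\qquad\text{with } u_i,w_j^+,w_j^-\in\Rp^3 .
\]

If the bad set has nonempty interior, it contains a point at which $\gamma$ differs from all the $g_0h_{ij}$. The inequalities~\eqref{eq:sign} are then strict. So the vectors $u_i$ and $g_0w_j^+-\gamma w_j^-$ show that $M$ has sign rank at most $3$.

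Conversely, let $u_i,w_j\in\R^3$ realize $M$. Since the first column is positive, the $u_i$ lie in an open halfspace. After a change of basis, we may therefore assume that they have positive entries. Write each $w_j$ as a difference $w_j^+-w_j^-$ of positive vectors. Then $M_{ij}(h_{ij}-1)>0$ for all $i,j$, and the bad set has nonempty interior by Lemma~\ref{lem:sign}. We conclude by Lemma~\ref{lem:normal}.
\qed
\end{proof}

Theorem~\ref{thm:generic} is only a lower bound, and we have not determined the exact complexity of solvability for almost all coefficients. The proof of Theorem~\ref{thm:main} relies on exact identities, and the solutions which come from the zeros of $F$ may disappear when the equations~\eqref{eq:solver} are perturbed. We leave open whether this generic version of the problem is $\AER$-complete as well.

\begin{thebibliography}{99}

\bibitem{AABG}
Akian, M., Allamigeon, X., Boyet, M., Gaubert, S.: A convex programming approach to solve posynomial systems. arXiv:2005.07124 (2020)

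\bibitem{BFGJK}
Basri, R., Felzenszwalb, P.F., Girshick, R.B., Jacobs, D.W., Klivans, C.J.: Visibility constraints on features of 3D objects. In: IEEE Conference on Computer Vision and Pattern Recognition (2009)

\bibitem{BK}
Bhangale, A., Kopparty, S.: The complexity of computing the minimum rank of a sign pattern matrix. arXiv:1503.04486 (2015)

\bibitem{BDG}
Bihan, F., Dickenstein, A., Giaroli, M.: Sign conditions for the existence of at least one positive solution of a sparse polynomial system. Adv. Math. \textbf{375} (2020)

\bibitem{Boros}
Boros, B.: Existence of positive steady states for weakly reversible mass-action systems. SIAM J. Math. Anal. \textbf{51}, 435--449 (2019)

\bibitem{BC}
B\"urgisser, P., Cucker, F.: Exotic quantifiers, complexity classes, and complete problems. Found. Comput. Math. \textbf{9}, 135--170 (2009)

\bibitem{HS}
Hong, H., Sturm, T.: Positive solutions of systems of signed parametric polynomial inequalities. arXiv:1804.09705 (2018)

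\bibitem{JKM}
Jungeblut, P., Kleist, L., Miltzow, T.: The complexity of the Hausdorff distance. Discrete Comput. Geom. \textbf{71} (2024)

\bibitem{Mnev}
Mn\"ev, N.E.: The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In: Topology and Geometry, Rohlin Seminar. Lecture Notes in Math., vol.~1346, pp.~527--543. Springer (1988)

\bibitem{MFRCSD}
M\"uller, S., Feliu, E., Regensburger, G., Conradi, C., Shiu, A., Dickenstein, A.: Sign conditions for injectivity of generalized polynomial maps with applications to chemical reaction networks and real algebraic geometry. Found. Comput. Math. \textbf{16}, 69--97 (2016)

\bibitem{MHR}
M\"uller, S., Hofbauer, J., Regensburger, G.: On the bijectivity of families of exponential/generalized polynomial maps. SIAM J. Appl. Algebra Geom. \textbf{3}, 412--438 (2019)

\bibitem{SS}
Schaefer, M., \v{S}tefankovi\v{c}, D.: Beyond the existential theory of the reals. Theory Comput. Syst. \textbf{68} (2024). arXiv:2210.00571

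\bibitem{Wang}
Wang, J.: Systems of polynomials with at least one positive real zero. arXiv:1809.10825 (2018)

\end{thebibliography}
\end{document}
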